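\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\def\F{\mathcal F}
\def\M{\mathcal M}
\def\C{\mathcal C}
\def\E{\mathbb E}
\def\one{\mathbf 1}

\title{Conjunction of $n$ Conditional Events and Frank T-norms:
the Exact Range for a Common Consequent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conjunction of $n$ Conditional Events and Frank T-norms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gilio and Sanfilippo proved that the Frank t-norm $T_\lambda$ represents the
conjunction of two conditional events, whatever their probabilities, for every
$\lambda\in[0,+\infty]$ under logical independence, and for $\lambda\in[0,1]$
when the two consequents coincide. We determine the exact range of $\lambda$
for $n$ conditional events of which $k\geq2$ have the same consequent, there
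being no other logical relation. Assessing all the conjunctions by $T_\lambda$
is coherent for every choice of the $n$ probabilities if and only if
$\lambda\in[0,\lambda_k]\cup\{1\}$, where $\lambda_k$ is determined by a zero of
an Eulerian polynomial. We have $\lambda_2=1$, $\lambda_3\approx0.2032$,
$\lambda_4\approx0.0092$, and $\ln(1/\lambda_k)\sim2^{k-1}$. Thus for $k\geq3$
the range is not an interval, and the Minimum and the Product are the only Frank
t-norms which work for every $k$. The same zeros give the range under logical
independence, where the problem reduces to one on copulas.
\keywords{Coherence, Conditional Event, Conjunction, Frank t-norm, Logical
Dependence, Eulerian Polynomial.}
\end{abstract}

\section{Introduction}
This paper is set in de Finetti's theory of coherent previsions. The conjunction
of conditional events is the one of Gilio and Sanfilippo
(\cite{GiSa14,GiSa19}), a conditional random quantity whose possible values
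include the previsions of the shorter conjunctions. In
\cite[Theorem 4]{GiSa19T} these authors proved that, for logically independent
events, the assessment $T_\lambda(P(A|H),P(B|K))$ on $(A|H)\wedge(B|K)$ is
coherent for every Frank t-norm $T_\lambda$, that the conjunction then equals
$T_\lambda(A|H,B|K)$, and that all coherent values arise in this way. When $A=B$
the same holds with $\lambda\in[0,1]$ (\cite[Theorems 5 and 6]{GiSa19T}).

Their later results on $n$ conditional events which are closest to ours assume
logical independence. In \cite{GiSa20} the coherent assessments on the family of
all conjunctions are characterized by linear inequalities, and logical
dependencies are left for future work. In \cite{GiSa21} the Fr\'echet-Hoeffding
bounds are shown to be sharp, so that the prevision of a single conjunction is a
value of some $T_\lambda$. The use of one t-norm for all the conjunctions is
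examined there for three conditional events and the Minimum, Product and
Lukasiewicz t-norms; a common consequent is examined for two conditional events.

We ask for which $\lambda$ it is coherent to assess all the conjunctions of $n$
conditional events by $T_\lambda$, whatever their $n$ probabilities. The answer
involves the least positive zeros $\gamma_2=1$, $\gamma_3=\frac12$,
$\gamma_4=\frac{3-\sqrt3}{6},\ldots$ of certain polynomials. Under logical
independence the condition is $\lambda\leq1/(1-\gamma_n)$
(Theorem~\ref{THM:IND}). This case is included for comparison, since by
\cite{GiSa20} it amounts to the classical question of when $T_\lambda$ is an
$n$-copula (see \cite{Joe97,McNe09}). Our main result
(Theorem~\ref{THM:MAIN}) concerns the case where $k\geq2$ of the consequents
coincide and there is no other logical relation. Here the condition is
\[
\lambda\in\{0,1\},\qquad\text{or}\qquad
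0<\lambda<1\ \text{ and }\ \frac{1-\lambda}{\ln(1/\lambda)}\leq\gamma_k .
\]
For $k=2$ this extends the range $[0,1]$ of \cite{GiSa19T} to every $n$. For
$k\geq3$ an interval of parameters just below $1$ is lost, although the
corresponding t-norms are copulas in every dimension. The proof covers a larger
class of t-norms, which includes part of the Hamacher family. We also give the
sharp bounds on the prevision of $(A|H_1)\wedge\cdots\wedge(A|H_n)$. Finally, we
find the asymptotic behaviour of the thresholds and we exhibit a Dutch book
against $T_{1/2}$.

\section{Preliminary Notions and Results}
Let $E_1|H_1,\ldots,E_n|H_n$ be conditional events and $N=\{1,\ldots,n\}$. We
identify a constituent with a pair $(U,W)$ of disjoint subsets of $N$: the
conditional event $E_i|H_i$ is true for $i\in U$, false for $i\in W$, and void
(that is, $H_i$ is false) for the other indices. We write $\one[\cdot]$ for an
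indicator. The symbols $\Pr$ and $\E$ refer to auxiliary random objects.

\begin{definition}[\cite{GiSa19}]
Let $\M=(x_S:\emptyset\neq S\subseteq N)$ be a prevision assessment, and set
$x_\emptyset=1$, $x_i=x_{\{i\}}$. The conjunction
$\C_S=\bigwedge_{i\in S}(E_i|H_i)$ is the random quantity, conditional on
$H_S=\bigvee_{i\in S}H_i$ and with prevision $x_S$, whose value on $(U,W)$ is
\begin{equation}\label{EQ:Q}
q_S(U,W)=\one[S\cap W=\emptyset]\;x_{S\setminus U}.
\end{equation}
\end{definition}
We set $\F=\{\C_S:\emptyset\neq S\subseteq N\}$. The assessment $\M$ on $\F$ is
\emph{coherent} if, for every nonempty subfamily and all real stakes $s_S$, the
gain $\sum_Ss_S(\C_S-x_S)$ is not strictly positive everywhere on the
disjunction of the conditioning events of the subfamily.

For $\emptyset\neq J\subseteq N$ we consider the system
\[
(\Sigma_J)\qquad
\sum_{(U,W)}w(U,W)\,\big(q_S(U,W)-x_S\big)=0\quad(S\subseteq J),
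\qquad w\geq0,\quad w\not\equiv0,
\]
where $(U,W)$ ranges over the constituents of $\{E_i|H_i:i\in J\}$ other than
$(\emptyset,\emptyset)$. The usual characterization of coherence (see
\cite[Theorem 1]{GiSa20}) takes the following form.

\begin{lemma}\label{LEM:COH}
$\M$ is coherent if and only if $(\Sigma_J)$ is solvable for every nonempty
$J\subseteq N$.
\end{lemma}
\begin{proof}
If $(\Sigma_J)$ is not solvable, the point $(x_S)_{\emptyset\neq S\subseteq J}$
is outside the convex hull of the points
$(q_S(U,W))_{\emptyset\neq S\subseteq J}$. A separating hyperplane then gives a
gain which is positive on $H_J$. Conversely, given a subfamily, let $J$ be the
union of its index sets. A normalized solution of $(\Sigma_J)$ is a distribution
on the constituents contained in $H_J$ under which each gain of the subfamily
has mean zero.
\qed\end{proof}

\begin{definition}
Let $1\leq k\leq n$. The family $\{E_1|H_1,\ldots,E_n|H_n\}$ is of
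\emph{type $(n,k)$} if $E_1=\cdots=E_k=A$ and the events
$A,E_{k+1},\ldots,E_n,H_1,\ldots,H_n$ are logically independent. A t-norm $T$ is
\emph{admissible} for the family if the assessment $x_S=T(x_i:i\in S)$ on $\F$
is coherent for every $(x_1,\ldots,x_n)\in[0,1]^n$.
\end{definition}
The constituents of a family of type $(n,k)$ are the pairs $(U,W)$ such that $U$
and $W$ do not both meet $\{1,\ldots,k\}$. Type $(n,1)$ is logical independence.
For type $(n,n)$ only the pairs $(U,\emptyset)$ and $(\emptyset,W)$ occur. As
these occur for every $k$, an assessment which is coherent for type $(n,n)$ is
coherent for every type $(n,k)$.

\begin{remark}\label{REM:REP}
A t-norm has $1$ as neutral element and $0$ as absorbing element. Hence, if
$x_S=T(x_i:i\in S)$ for all $S$, then (\ref{EQ:Q}) gives
$\C_S=T(E_i|H_i:i\in S)$ for all $S$. An admissible t-norm therefore represents
the conjunctions themselves, as well as their previsions.
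\end{remark}

The Frank t-norms $T_0$, $T_1$, $T_{+\infty}$ are the Minimum, the Product and
the Lukasiewicz t-norm $\max\{x+y-1,0\}$. For the other values of $\lambda>0$,
\begin{equation}\label{EQ:FRANK}
T_\lambda(x_i:i\in S)=f_\lambda\Big(\prod_{i\in S}f_\lambda^{-1}(x_i)\Big),
\qquad f_\lambda(z)=\log_\lambda\big(1+(\lambda-1)z\big).
\end{equation}
The family is continuous and nonincreasing in $\lambda$ (\cite{KlMP00}). For
$0<\lambda<1$ we have
\begin{equation}\label{EQ:LOG}
f_\lambda(z)=\sum_{v\geq1}\frac{(1-\lambda)^v}{v\ln(1/\lambda)}\,z^v ,
\end{equation}
which is the generating function of a distribution on $\{1,2,\ldots\}$.

We define polynomials $\varphi_j=\varphi_j(c)$ by
\begin{equation}\label{EQ:PHI}
\Phi(s)=\frac{e^s}{1-c+ce^s}=\sum_{j\geq0}\varphi_j\,\frac{s^j}{j!}.
\end{equation}
The first ones are $\varphi_0=1$, $\varphi_1=1-c$, $\varphi_2=(1-c)(1-2c)$, and
\[
\varphi_3=(1-c)(1-6c+6c^2),\qquad \varphi_4=(1-c)(1-2c)(1-12c+12c^2).
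\]
They are the Eulerian polynomials $1$, $1+t$, $1+4t+t^2,\ldots$ evaluated at
$t=-c/(1-c)$ and multiplied by $(1-c)^j$, $j\geq1$ (see \cite{MiWi93}); we do
not use this fact. From $(1+c(e^s-1))\Phi=e^s$ we obtain
\begin{equation}\label{EQ:R1}
\varphi_j+c\sum_{l=0}^{j-1}\binom jl\varphi_l=1\qquad(j\geq0).
\end{equation}
Subtracting two consecutive instances of (\ref{EQ:R1}) gives
\begin{equation}\label{EQ:R2}
\varphi_j=(1-c)\varphi_{j-1}-c\sum_{l=1}^{j-1}\binom{j-1}{l-1}\varphi_l
\qquad(j\geq1),
\end{equation}
and the identity $\Phi'=\Phi-c\Phi^2$ gives
\begin{equation}\label{EQ:R3}
\varphi_{j+1}=(1-2c)\varphi_j-c\sum_{l=1}^{j-1}\binom jl\varphi_l\varphi_{j-l}
\qquad(j\geq1).
\end{equation}
For $j\geq1$ we have $\varphi_j(0)=1$ and $\varphi_j(1)=0$. For $m\geq2$ we
denote by $\gamma_m$ the \emph{least positive zero of $\varphi_{m-1}$}.

\begin{lemma}\label{LEM:ZERO}
We have $1=\gamma_2>\gamma_3>\cdots$. Moreover, for $m\geq2$:\\
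$(i)$ if $0<c\leq\gamma_m$, then $\varphi_0,\ldots,\varphi_{m-2}>0$ and
$\varphi_{m-1}\geq0$;\\
$(ii)$ if $\gamma_m<c<1$, then there is $r\in\{3,\ldots,m\}$ such that
$\varphi_0,\ldots,\varphi_{r-2}\geq0$ and $\varphi_{r-1}<0$.
\end{lemma}
\begin{proof}
Let $\sigma(t)=1/(1+e^{-t})$ and $\psi_j(c)=c\varphi_j(c)$. For $c=\sigma(t)$ we
have $c\Phi(s)=\sigma(t+s)$. Hence
\begin{equation}\label{EQ:SIGMA}
\sigma^{(j)}(t)=\psi_j(\sigma(t)),\qquad \psi_{j+1}(c)=c(1-c)\psi_j'(c).
\end{equation}
By induction and Rolle's theorem, for $j\geq1$ the polynomial $\psi_j$ has
degree $j+1$ and has $j+1$ simple zeros in $[0,1]$, among which $0$ and $1$. Its
derivative has exactly one zero between any two consecutive ones. For $r\geq3$
the polynomial $\psi_{r-2}$ is positive between its consecutive zeros $0$ and
$\gamma_{r-1}$. The zero of $\psi_{r-2}'$ in this interval is $\gamma_r$, and
$\psi'_{r-2}<0$ on $(\gamma_r,\gamma_{r-1}]$. Thus $\gamma_r<\gamma_{r-1}$, which
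gives $(i)$. For $(ii)$, choose $r$ with $\gamma_r<c\leq\gamma_{r-1}$.
\qed\end{proof}

We also need a theorem of Kaluza (\cite[Satz 3]{Kalu28}).
\begin{theorem}\label{THM:KAL}
Let $p_0=1$, and let $p_v>0$ and $p_v^2\leq p_{v-1}p_{v+1}$ for $v\geq1$. Then,
as formal power series, $1/\sum_{v\geq0}p_vz^v=1-\sum_{v\geq1}d_vz^v$ with all
$d_v\geq0$.
\end{theorem}

\section{Representation by Frank t-norms under Logical Independence}
For $R\subseteq J\subseteq N$ we set
$\mu_J(R)=\sum_{R\subseteq S\subseteq J}(-1)^{|S\setminus R|}x_S$. By M\"obius
inversion, $\mu_N\geq0$ if and only if there is a random set $X\subseteq N$ with
$\Pr(S\subseteq X)=x_S$ for all $S$. The next lemma is the characterization of
\cite{GiSa20}; we include a short proof.

\begin{lemma}\label{LEM:MOB}
If $\M$ is coherent, then $\mu_N\geq0$; in particular $x_S$ is nonnegative and
nonincreasing in $S$. For a family of type $(n,1)$, the condition $\mu_N\geq0$
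is also sufficient for coherence.
\end{lemma}
\begin{proof}
By (\ref{EQ:Q}), for disjoint $U,W\subseteq J$,
\[
\sum_{R\subseteq S\subseteq J}(-1)^{|S\setminus R|}q_S(U,W)=
\one[U\subseteq R,\ W\cap R=\emptyset]\;\mu_{J\setminus(U\cup W)}(R\setminus U).
\]
The mean of the left side under a normalized solution of $(\Sigma_J)$ is
$\mu_J(R)$. As $\mu_\emptyset(\emptyset)=1$, induction on $|J|$ gives
$\mu_J\geq0$. Conversely, for type $(n,1)$ the distribution of
$(J\cap X,J\setminus X)$ solves $(\Sigma_J)$.
\qed\end{proof}

\begin{theorem}\label{THM:IND}
Let $n\geq2$. For a family of type $(n,1)$, the t-norm $T_\lambda$ is admissible
if and only if $0\leq\lambda\leq1/(1-\gamma_n)$, where $1/0=+\infty$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{LEM:MOB}. For $\lambda=0$ take $X=\{i:\omega\leq x_i\}$,
with $\omega$ uniform on $[0,1]$. For $\lambda=1$ let the events $i\in X$ be
independent, with probabilities $x_i$. For $0<\lambda<1$ we use the mixture
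construction of \cite{MaOl88}: $V$ has generating function (\ref{EQ:LOG}) and,
given $V$, the events $i\in X$ are independent with probabilities
$f_\lambda^{-1}(x_i)^V$. For $\lambda=+\infty$ and $n=2$ the four numbers
$\mu_N(R)$ are nonnegative. For $\lambda=+\infty$ and $n\geq3$ the choice
$x_1=x_2=x_3=\frac12$ gives $\mu_{\{1,2,3\}}(\emptyset)=-\frac12$.

Let $1<\lambda<+\infty$. By continuity it is enough to consider $x_i>0$. Set
$g(t)=f_\lambda(e^{-t})$ and write $x_i=g(t_i)$, with $t_i\geq0$. Then
$\mu_N(N)\geq0$ and, for $j=n-|R|\geq1$,
\[
\mu_N(R)=\int_{\prod_{i\notin R}[0,t_i]}(-1)^j
g^{(j)}\Big(\sum_{i\in R}t_i+\sum_{i\notin R}s_i\Big)\,ds .
\]
Let $c_t=\sigma(\ln(\lambda-1)-t)$, so that $0<c_t\leq c_0=1-1/\lambda$ for
$t\geq0$. As $g'(t)=-c_t/\ln\lambda$, formula (\ref{EQ:SIGMA}) gives
$(-1)^jg^{(j)}(t)=c_t\varphi_{j-1}(c_t)/\ln\lambda$. If $c_0\leq\gamma_n$, all
the integrands are nonnegative by Lemma~\ref{LEM:ZERO}. Otherwise
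$\varphi_{r-1}(c_0)<0$ for some $r\leq n$, and $\mu_N(R)<0$ when $|R|=n-r$ and
the $t_i$'s are small and positive.
\qed\end{proof}

\begin{remark}
The computation above is the test of $n$-monotonicity for an Archimedean
generator (\cite{McNe09}), and we claim no novelty for it as a statement on
copulas. When consequents coincide, the condition $\mu_N\geq0$ is no longer
sufficient and a different argument is needed.
\end{remark}

\section{Conjunctions with a Common Consequent}
\subsection{Lower and Upper Bounds}
We first extend \cite[Theorem 5]{GiSa19T}, and the converse part of
\cite[Theorem 6]{GiSa19T}, to $n$ conditional events.

\begin{theorem}\label{THM:BOUNDS}
Let $A,H_1,\ldots,H_n$ be logically independent and let $P(A|H_i)=x_i\in[0,1]$.
The set of values taken by $x_N$ in the coherent extensions of
$(x_1,\ldots,x_n)$ to $\F$ is
\[
\big[\,x_1\cdots x_n,\ \min\{x_1,\ldots,x_n\}\,\big]
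=\{T_\lambda(x_1,\ldots,x_n):\lambda\in[0,1]\}.
\]
Moreover, $T_0$ and $T_1$ are admissible for every type $(n,k)$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{LEM:MOB}. For the lower bound we prove,
by induction on $|J|$, that $x_J\geq x_ix_S$ whenever $i\in J$ and
$S=J\setminus\{i\}$. This is trivial for $|J|=1$. Let $|J|\geq2$ and take means
with respect to a normalized solution of $(\Sigma_J)$.

On a constituent $(\emptyset,W)$ we have $q_J=0=q_iq_S$, $q_i\leq x_i$ and
$q_S\leq x_S$. On a constituent $(U,\emptyset)$ we have $q_i\geq x_i$ and
$q_S\geq x_S$; moreover $q_J=q_iq_S$ if $i\in U$, and $q_J\geq q_iq_S$ by
induction if $i\notin U$. Hence
\[
x_J=\E q_J\geq\E(q_iq_S)=x_ix_S+\E[(q_i-x_i)(q_S-x_S)]\geq x_ix_S .
\]

To obtain all the values in the interval, let $X=\{i:\omega\leq x_i\}$, with
$\omega$ uniform on $[0,1]$. Let $w_0$ give weight $x_i$ to $(\{i\},\emptyset)$
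and weight $1-x_i$ to $(\emptyset,\{i\})$, for $i\in N$, and weight $0$ to the
other constituents. For nonempty $U,W$ let $w_1(U,\emptyset)=\Pr(X=U)$ and
$w_1(\emptyset,W)=\Pr(N\setminus X=W)$. For $t\in[0,1]$ set
$w_t=(1-t)w_0+tw_1$, and define $x^t_S$ recursively by $x^t_\emptyset=1$ and
\begin{equation}\label{EQ:PATH}
x^t_S\sum_{(U\cup W)\cap S\neq\emptyset}w_t(U,W)
=\sum_{U\cap S\neq\emptyset}w_t(U,\emptyset)\,x^t_{S\setminus U}.
\end{equation}
The sum on the left is at least $1$, and it equals $1$ for a singleton. Thus
$x^t_S$ is continuous in $t$ and $x^t_i=x_i$. By (\ref{EQ:PATH}), the image of
$w_t$ under $(U,W)\mapsto(U\cap J,W\cap J)$, with $(\emptyset,\emptyset)$
discarded, solves $(\Sigma_J)$. Hence $(x^t_S)$ is coherent.

For $t=0$, (\ref{EQ:PATH}) reads
$|S|x^0_S=\sum_{i\in S}x_ix^0_{S\setminus\{i\}}$, so that
$x^0_S=\prod_{i\in S}x_i$. For $t=1$, let $a$ and $b$ be the least and the
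greatest of the $x_i$, $i\in S$. By induction (\ref{EQ:PATH}) reads
$(b+1-a)x^1_S=a+(b-a)a$, so that $x^1_S=a$. Therefore the Product and the
Minimum are admissible, and $x_N^t$ takes all the intermediate values. The
description by $T_\lambda$ follows from continuity and monotonicity in $\lambda$.
\qed\end{proof}

So each $T_\lambda$ with $\lambda\in[0,1]$ gives a possible value for each single
conjunction. It remains to decide when these values are jointly coherent.

\subsection{A Sufficient Condition for Coherence}
In this subsection and in the next one we fix a function
\begin{equation}\label{EQ:F}
f(z)=\sum_{v\geq1}\pi_vz^v,\qquad \pi_v>0,\quad\sum_{v\geq1}\pi_v=1,\quad
\pi_{v+1}^2\leq\pi_v\pi_{v+2}.
\end{equation}
We set $c=\pi_1\in(0,1)$ and evaluate the $\varphi_j$'s at this $c$. Let $T^f$ be
the t-norm $f(f^{-1}(x)f^{-1}(y))$. With $u_i=f^{-1}(x_i)$ and
$u_S=\prod_{i\in S}u_i$, the assessment given by $T^f$ is $x_S=f(u_S)$.
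Theorem~\ref{THM:KAL}, with $p_v=\pi_{v+1}/c$, gives
\begin{equation}\label{EQ:KAL}
\frac{cz}{f(z)}=1-\sum_{v\geq1}d_vz^v\quad(0<z\leq1),\qquad
d_v\geq0,\qquad\sum_{v\geq1}d_v=1-c.
\end{equation}
The series converges on $[0,1]$ because $p_v=\sum_{l=1}^vd_lp_{v-l}\geq d_v$.

The next lemma is the main step. Its induction on ratios is in the spirit of
proofs of the Lov\'asz local lemma (cf.\ \cite{Shea85}).

\begin{lemma}\label{LEM:KEY}
Let $k\geq2$ and $c\leq\gamma_k$. Let $|L|\leq k-1$ and $0<u_i<1$ for $i\in L$.
Then there is a random set $Y\subseteq L$ such that
$\E\,f(u_{S\setminus Y})=u_S$ for every $S\subseteq L$.
\end{lemma}
\begin{proof}
Let $\Pr(V=v)=\pi_v$. Given $V$, let $X\subseteq L$ contain each $i$
independently with probability $u_i^V$, so that $\Pr(S\subseteq X)=f(u_S)$. It is
enough to find $Y$, independent of $X$, such that $X\cup Y$ has the distribution
$\rho(R)=u_R\prod_{i\in L\setminus R}(1-u_i)$. Indeed, in this case
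$\E f(u_{S\setminus Y})=\Pr(S\subseteq X\cup Y)=u_S$.

The distribution $\eta$ of $Y$ has to satisfy
\begin{equation}\label{EQ:ETA}
\sum_{B\subseteq R}\eta(B)\Pr(R\setminus B\subseteq X\subseteq R)=\rho(R)
\qquad(R\subseteq L).
\end{equation}
This system is triangular with positive diagonal, so it has a unique real
solution. Summing over $R$ gives $\sum_B\eta(B)=1$. We have to prove that
$\eta\geq0$.

\smallskip\noindent\emph{Normalization.}
Set $h(B)=\eta(B)\Pr(X\subseteq B)/\rho(B)$. Then (\ref{EQ:ETA}) becomes
\begin{equation}\label{EQ:H}
\sum_{B\subseteq R}h(B)\,\kappa(B,R)=1,\qquad
\kappa(B,R)=\frac{\rho(B)\Pr(R\setminus B\subseteq X\subseteq R)}
{\rho(R)\Pr(X\subseteq B)}.
\end{equation}
By conditioning on $V$ we find
\[
\kappa(B,R)=\E\Big[\prod_{i\in R\setminus B}\tau_i(V)\;\Big|\;X\subseteq B\Big],
\qquad\tau_i(v)=\frac{1-u_i}{u_i}\cdot\frac{u_i^v}{1-u_i^v}.
\]
Each $\tau_i$ is positive and decreasing, with $\tau_i(1)=1$. Thus
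$\kappa(B,B)=1$, and $\kappa(B,R)$ is positive and nonincreasing in $R$. We claim
that
\begin{equation}\label{EQ:KC}
\kappa(B,R)\leq c\qquad\text{for }B\subsetneq R.
\end{equation}
Choose $i\in R\setminus B$. The distribution of $V$ given $X\subseteq B$ is its
distribution given $i\notin X$, reweighted by the nondecreasing function
$v\mapsto\prod_{j\in L\setminus(B\cup\{i\})}(1-u_j^v)$. A decreasing and a
nondecreasing function of $V$ have nonpositive covariance. Hence
\[
\kappa(B,R)\leq\E[\tau_i(V)\,|\,X\subseteq B]\leq\E[\tau_i(V)\,|\,i\notin X]
=\frac{1/u_i-1}{1/f(u_i)-1}.
\]
By (\ref{EQ:KAL}), $c/f(u_i)=1/u_i-\sum_vd_vu_i^{v-1}\geq1/u_i-1+c$. So the last
quotient is at most $c$, which proves (\ref{EQ:KC}).

\smallskip\noindent\emph{Induction.}
We have $h(\emptyset)=1$. We prove, by induction on $j=|R|\geq1$, that
\begin{equation}\label{EQ:RATIO}
h(R)\;\geq\;\frac{\varphi_j}{\varphi_{j-1}}\,\max_{i\in R}h(R\setminus\{i\})
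\;\geq\;0 .
\end{equation}
Since $j\leq k-1$, Lemma~\ref{LEM:ZERO} gives $\varphi_0,\ldots,\varphi_{j-1}>0$
and $\varphi_j\geq0$. Choose $i$ attaining the maximum and set
$R'=R\setminus\{i\}$. By the inductive hypothesis, $h(B)/\varphi_{|B|}$ is
nonnegative and nondecreasing in $B$ on the proper subsets of $R$. Each of these
is contained in a subset of size $j-1$, so that
\begin{equation}\label{EQ:CHAIN}
0\leq h(B)\leq\frac{\varphi_{|B|}}{\varphi_{j-1}}\,h(R')\qquad(B\subsetneq R).
\end{equation}
Subtracting the equations (\ref{EQ:H}) for $R$ and $R'$ gives
\[
h(R)=\sum_{B\subseteq R'}h(B)\big(\kappa(B,R')-\kappa(B,R)\big)
-\sum_{B:\,i\in B\subsetneq R}h(B)\,\kappa(B,R).
\]
In the first sum all terms are nonnegative, and the term $B=R'$ is at least
$(1-c)h(R')$. In the second sum there are $\binom{j-1}{l-1}$ sets of size $l$.
By (\ref{EQ:KC}), (\ref{EQ:CHAIN}) and (\ref{EQ:R2}),
\[
h(R)\geq\frac{h(R')}{\varphi_{j-1}}
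\Big((1-c)\varphi_{j-1}-c\sum_{l=1}^{j-1}\binom{j-1}{l-1}\varphi_l\Big)
=\frac{\varphi_j}{\varphi_{j-1}}\,h(R').
\]
This proves (\ref{EQ:RATIO}), and hence $\eta\geq0$.
\qed\end{proof}

\begin{theorem}\label{THM:SUFF}
Let $2\leq k\leq n$ and let $f$ satisfy (\ref{EQ:F}). If $c\leq\gamma_k$, then
$T^f$ is admissible for a family of type $(n,k)$.
\end{theorem}
\begin{proof}
We solve $(\Sigma_J)$ for an arbitrary nonempty $J\subseteq N$. If $x_i=0$ for
some $i\in J$, a unit weight on $(\emptyset,\{i\})$ is a solution. If $x_i=1$ for
some $i\in J$, a unit weight on $(\{i\},\emptyset)$ is a solution. So we may
assume that $0<u_i<1$ for all $i\in J$.

Let $I=J\cap\{1,\ldots,k\}$. Choose $a\in I$, or any $a\in J$ if $I=\emptyset$.
Set
\[
L=I\setminus\{a\},\qquad O=J\setminus(L\cup\{a\}),\qquad
y_S=u_{S\setminus\{a\}} .
\]
Then $|L|\leq k-1$ and $O$ does not meet $\{1,\ldots,k\}$. We construct
nonnegative weights $w'$ and $w''$, with $w'\not\equiv0$, such that for all
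$S\subseteq J$
\begin{equation}\label{EQ:TWO}
\sum w'\,(q_S-x_S)=y_S-x_S,\qquad\sum w''\,(q_S-x_S)=x_S-y_S .
\end{equation}
Then $w'+w''$ solves $(\Sigma_J)$.

\smallskip\noindent\emph{The weights $w'$.}
Take $Y\subseteq L$ as in Lemma~\ref{LEM:KEY}. Independently of $Y$, let
$Z\subseteq O$ contain each $i$ independently with probability $u_i$. The pair
$(\{a\}\cup Y\cup Z,\;O\setminus Z)$ is always a constituent different from
$(\emptyset,\emptyset)$. Let $w'$ be its distribution. On this pair
\[
q_S=\one[S\cap O\subseteq Z]\;f(u_{(S\cap L)\setminus Y}),
\]
whose mean is $u_{S\cap O}\,u_{S\cap L}=y_S$. This is the first equation in
(\ref{EQ:TWO}).

\smallskip\noindent\emph{The weights $w''$.}
For $v\geq1$ let $W_v\subseteq J$ be a random set which contains $a$ with
probability $1-u_a^{v-1}$ and each $i\neq a$ with probability $1-u_i^v$, all
independently. Then $\Pr(W_v\cap S=\emptyset)=y_Su_S^{v-1}$. For nonempty
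$W\subseteq J$ set
\[
c\,w''(\emptyset,W)=\Big(\frac1{u_a}-1\Big)\one[W=\{a\}]
+\sum_{v\geq1}d_v\Pr(W_v=W),
\]
and let $w''$ vanish on the other constituents. By (\ref{EQ:KAL}) at $z=u_S$,
\begin{align*}
c\sum_{W\cap S\neq\emptyset}w''(\emptyset,W)
&=\frac{y_S}{u_S}-1+\sum_{v\geq1}d_v\big(1-y_Su_S^{v-1}\big)\\
&=\frac{y_S}{u_S}\Big(1-\sum_{v\geq1}d_vu_S^v\Big)-c
=c\Big(\frac{y_S}{x_S}-1\Big).
\end{align*}
As $q_S(\emptyset,W)-x_S=-x_S\one[W\cap S\neq\emptyset]$, the second equation in
(\ref{EQ:TWO}) follows.
\qed\end{proof}

\subsection{Necessity of the Condition}
\begin{theorem}\label{THM:NEC}
Let $2\leq k\leq n$ and let $f$ satisfy (\ref{EQ:F}), with $c>\gamma_k$. For a
family of type $(n,k)$, the assessment given by $T^f$ is not coherent when
$x_1=\cdots=x_k$ is positive and sufficiently small.
\end{theorem}
\begin{proof}
Take $r\in\{3,\ldots,k\}$ as in Lemma~\ref{LEM:ZERO}$(ii)$ and let
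$J=\{1,\ldots,r\}$. Let $u_i=u$ for $i\in J$, so that $x_S=\xi_{|S|}$ for
$S\subseteq J$, where $\xi_j=f(u^j)$. We have $\xi_0=1$ and $\xi_j\sim cu^j$ as
$u\to0$, for $j\geq1$. Suppose that $(\Sigma_J)$ is solvable along a sequence
$u\to0^+$.

\smallskip\noindent\emph{The limit system.}
By averaging, we may take the solution $w$ invariant under the permutations of
$J$. For $1\leq l\leq j\leq r$ set
\[
b_j=\sum_{W\cap\{1,\ldots,j\}\neq\emptyset}w(\emptyset,W),\qquad
a_{j,l}=\sum_{U\cap\{1,\ldots,j\}=\{1,\ldots,l\}}w(U,\emptyset),
\]
and let $b_0=0$. The equation for $S=\{1,\ldots,j\}$ is
\begin{equation}\label{EQ:SYM}
b_j\xi_j=\sum_{l=1}^j\binom jl a_{j,l}\,(\xi_{j-l}-\xi_j).
\end{equation}
If $b_1=0$, then $a_{1,1}=0$, and by symmetry $w\equiv0$. So we may normalize
$b_1=1$. The difference $b_{j+1}-b_j$ is the weight of the sets $W$ which contain
a given index and avoid $j$ other given indices. Hence $(b_j)_{j=0}^r$ is
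nondecreasing and concave, and $1\leq b_j\leq j$ for $j\geq1$.

All terms in (\ref{EQ:SYM}) are nonnegative, so $a_{j,j}(1-\xi_j)\leq j\xi_j$ and
$a_{j,j}=O(u^j)$. Moreover, for $l<j$, symmetry gives
\[
0\leq a_{l,l}-a_{j,l}\leq(j-l)\,a_{l+1,l+1}=O(u^{l+1}).
\]
Along a subsequence, $b_j\to\beta_j$ and $a_{j,l}/(cu^l)\to\alpha_l\geq0$, where
$\alpha_l$ does not depend on $j$. Dividing (\ref{EQ:SYM}) by $cu^j$ we obtain in
the limit
\begin{equation}\label{EQ:LIM}
\beta_j=\alpha_j+c\sum_{l=1}^{j-1}\binom jl\alpha_l\qquad(1\leq j\leq r),
\end{equation}
where $(\beta_j)_{j=0}^r$ is nondecreasing and concave, $\beta_0=0$ and
$\beta_1=1$. We show that this is impossible.

\smallskip\noindent\emph{Case $c>\frac12$.}
From (\ref{EQ:LIM}), $\alpha_1=1$, $\beta_2=\alpha_2+2c$ and
$\beta_3=\alpha_3+3c(1+\alpha_2)$. The inequalities $\beta_2\leq2$ and
$\beta_3\leq2\beta_2-1$ give
\[
0\leq\alpha_2\leq2(1-c),\qquad\alpha_3\leq(2-3c)\alpha_2-(1-c).
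\]
The last expression is affine in $\alpha_2$. Its values at the two endpoints are
$-(1-c)$ and $3(1-c)(1-2c)$, both negative. This contradicts $\alpha_3\geq0$.

\smallskip\noindent\emph{Case $c\leq\frac12$.}
Formula (\ref{EQ:R3}) with $j=r-1$ gives $\varphi_r\leq0$. Let
$t=(\beta_r-1)/(r-1)\in[0,1]$. By concavity,
\[
\beta_j=(1-t)+tj+\delta_j\quad(1\leq j\leq r),\qquad
\delta_j\geq0,\quad\delta_1=\delta_r=0 .
\]
Let $\alpha(s)=\sum_{j=1}^r\alpha_js^j/j!$, define $\delta(s)$ in the same way,
and set $D(s)=1-c+ce^s$. Then (\ref{EQ:LIM}) says that
\[
\alpha(s)\equiv\frac{(1-t)(e^s-1)+tse^s+\delta(s)}{D(s)}\pmod{s^{r+1}}.
\]
By (\ref{EQ:PHI}) we have $1/D=(1-c\Phi)/(1-c)$ and $(e^s-1)/D=(\Phi-1)/(1-c)$.
Therefore, for $1\leq j\leq r$,
\begin{equation}\label{EQ:ALPHA}
\alpha_j=\frac{1-t}{1-c}\,\varphi_j+tj\,\varphi_{j-1}+\delta_j
-\frac c{1-c}\sum_{l=2}^{j-1}\binom jl\delta_l\,\varphi_{j-l}.
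\end{equation}
For $j=r$ the last sum involves only $\varphi_1,\ldots,\varphi_{r-2}\geq0$, so
that $0\leq\alpha_r\leq tr\varphi_{r-1}$. As $\varphi_{r-1}<0$, it follows that
$t=0$. Then $\beta_1=\cdots=\beta_r=1$ and all the $\delta_j$'s vanish. Now
(\ref{EQ:ALPHA}) gives $\alpha_{r-1}=\varphi_{r-1}/(1-c)<0$, a contradiction.
\qed\end{proof}

\subsection{Representation by Frank t-norms}
The function $(1-\lambda)/\ln(1/\lambda)=\int_0^1\lambda^s\,ds$ is an increasing
bijection of $(0,1)$. We set $\lambda_2=1$ and, for $k\geq3$, we define
$\lambda_k\in(0,1)$ by
\begin{equation}\label{EQ:LK}
\frac{1-\lambda_k}{\ln(1/\lambda_k)}=\gamma_k .
\end{equation}
We can now prove the main result.

\begin{theorem}\label{THM:MAIN}
Let $2\leq k\leq n$, let $E_1=\cdots=E_k=A$, and assume that the events
$A,E_{k+1},\ldots,E_n,H_1,\ldots,H_n$ are logically independent. Let
$\lambda\in[0,+\infty]$. The assessment $x_S=T_\lambda(x_i:i\in S)$ on $\F$ is
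coherent for every $(x_1,\ldots,x_n)\in[0,1]^n$ if and only if
\[
\lambda\in[0,\lambda_k]\cup\{1\}.
\]
In this case $\bigwedge_{i\in S}(E_i|H_i)=T_\lambda(E_i|H_i:i\in S)$ for every
nonempty $S\subseteq N$.
\end{theorem}
\begin{proof}
The values $\lambda=0$ and $\lambda=1$ are covered by Theorem~\ref{THM:BOUNDS}.
For $0<\lambda<1$ the series (\ref{EQ:LOG}) satisfies (\ref{EQ:F}), because
$(v+1)^2\geq v(v+2)$, and $c=(1-\lambda)/\ln(1/\lambda)$. By
Theorems~\ref{THM:SUFF} and~\ref{THM:NEC}, $T_\lambda$ is admissible if and only
if $c\leq\gamma_k$, that is $\lambda\leq\lambda_k$.

For $\lambda>1$ we have $T_\lambda(x,x)<x^2$ for small $x>0$. This is clear when
$\lambda=+\infty$; otherwise it follows from
$f_\lambda(u^2)/f_\lambda(u)^2\to\ln\lambda/(\lambda-1)<1$ as $u\to0$. So the
lower bound of Theorem~\ref{THM:BOUNDS} fails for $\{A|H_1,A|H_2\}$. The last
assertion follows from Remark~\ref{REM:REP}.
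\qed\end{proof}

\begin{remark}
For $n=2$, Theorems~\ref{THM:IND} and~\ref{THM:MAIN} give back the ranges
$[0,+\infty]$ and $[0,1]$ of \cite{GiSa19T}. The first cases are listed below;
the decimal values are rounded.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\;m\;&\gamma_m&\text{type }(m,1)&\text{type }(n,m),\ n\geq m\\ \hline
2&1&[0,+\infty]&[0,1]\\
3&1/2&[0,2]&[0,\,0.2032]\cup\{1\}\\
4&\;(3-\sqrt3)/6\;&[0,\,3-\sqrt3\,]&[0,\,0.0092]\cup\{1\}\\
5&(3-\sqrt6)/6&\;[0,\,6-2\sqrt6\,]\;&\;[0,\,1.85\cdot10^{-5}]\cup\{1\}
\end{array}
\]
\end{remark}

\section{Further Results}
\subsection{On the Size of the Thresholds}
\begin{theorem}
As $k\to\infty$ we have $\gamma_k\sim2^{1-k}$ and $\ln(1/\lambda_k)\sim2^{k-1}$.
In particular, $T_\lambda$ is admissible for type $(n,1)$ for every $n$ if and
only if $\lambda\in[0,1]$, and it is admissible for type $(n,n)$ for every $n$ if
and only if $\lambda\in\{0,1\}$.
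\end{theorem}
\begin{proof}
Let $m=k-1$ and $0<c\leq\gamma_k$. By Lemma~\ref{LEM:ZERO} and (\ref{EQ:R1}) we
have $1-c2^l\leq\varphi_l\leq1$ for $l\leq m$. Using (\ref{EQ:R1}) again,
\[
1-c(2^m-1)\;\leq\;\varphi_m\;\leq\;1-c(2^m-1)+c^23^m .
\]
At $c=\gamma_k$ the first inequality gives $\gamma_k\geq1/(2^m-1)$. For fixed
$\varepsilon>0$ and $c=(1+\varepsilon)2^{-m}$, the right side tends to
$-\varepsilon$. As $\varphi_m\geq0$ on $(0,\gamma_k]$, it follows that
$\gamma_k<(1+\varepsilon)2^{-m}$ for large $k$. Thus $\gamma_k\sim2^{1-k}$. By
(\ref{EQ:LK}), $\lambda_k\to0$ and
$\ln(1/\lambda_k)=(1-\lambda_k)/\gamma_k\sim2^{k-1}$. The other assertions follow
from Theorems~\ref{THM:IND} and~\ref{THM:MAIN}.
\qed\end{proof}

\subsection{On the Frank t-norm $T_{1/2}$}
The failure of coherence for three conditional events can be checked directly.
\begin{example}
Let $A,H_1,H_2,H_3$ be logically independent and
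$P(A|H_i)=\log_2\frac{20}{19}\approx0.074$, $i=1,2,3$. The t-norm $T_{1/2}$
assigns to a conjunction of $j$ of these conditional events the prevision
$\xi_j=-\log_2(1-\frac12 10^{-j})$. Consider the gain
\[
G=\frac9{\xi_1}\sum_i(\C_i-\xi_1)-\frac{20}{\xi_2}\sum_{i<j}(\C_{ij}-\xi_2)
+\frac{30}{\xi_3}(\C_{123}-\xi_3).
\]
Suppose that exactly one, two, or three of the $H_i$'s are true. If $A$ is false,
then $G$ equals $1$, $12$, $3$, respectively. If $A$ is true, then $G$ is
approximately $14$, $157$, $3.4\cdot10^4$, respectively. Hence $G>0$ on
$H_1\vee H_2\vee H_3$ and the assessment is not coherent. Yet each prevision
satisfies the bounds of Theorem~\ref{THM:BOUNDS}, and by Theorem~\ref{THM:IND}
the same numbers are coherent for a family of type $(3,1)$.
\end{example}

\subsection{On Hamacher t-norms}
\begin{corollary}
Let $0<c<1$ and $2\leq k\leq n$. The Hamacher t-norm
$xy/\big(c+(1-c)(x+y-xy)\big)$ is admissible for a family of type $(n,k)$ if and
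only if $c\leq\gamma_k$.
\end{corollary}
\begin{proof}
This t-norm is $T^f$ for $f(z)=cz/(1-(1-c)z)$, whose coefficients
$\pi_v=c(1-c)^{v-1}$ satisfy (\ref{EQ:F}). Apply Theorems~\ref{THM:SUFF}
and~\ref{THM:NEC}.
\qed\end{proof}

\section{Conclusions}
We have considered $n$ conditional events of which $k\geq2$ share their
consequent, with no other logical relation. We have proved that a Frank t-norm
represents all their conjunctions, whatever their probabilities, exactly when
$\lambda\in[0,\lambda_k]\cup\{1\}$. Under logical independence the range is
$[0,1/(1-\gamma_n)]$, and both thresholds come from the same sequence of
polynomials. When all the consequents coincide, we have also shown that the
coherent previsions of a single conjunction are the values of $T_\lambda$ with
$\lambda\in[0,1]$. Thus, from three conditional events on, representing each
conjunction and representing all of them together are different requirements.
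We have not determined the coherent values of $\lambda$ for one fixed vector of
probabilities, nor have we treated families with several distinct repeated
consequents.

\end{document}
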